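\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Exponential Eradication for Subcritical, Slowly Varying SIS Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time SIS (susceptible-infected-susceptible) model with time-varying rates and contacts, under the usual sign and step-size assumptions. Par\'e, Gracy, Sandberg and Johansson showed that the healthy state is globally exponentially stable (GES) if the matrices of the linearized model are bounded, have spectral radii uniformly below one, and change slowly enough. Their theorem allows heterogeneous rates and directed graphs. We give a short, self-contained proof, with an explicit bound on the rate of change that covers every case covered by theirs. The Lyapunov function is the norm of one nonnegative resolvent applied to the state, and no Lyapunov equation, contour integral, compactness argument or estimate of matrix powers is needed. An example shows that, under these hypotheses alone, the admissible rate of change must in general be exponentially small in the number of agents.
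\end{abstract}

\section{Introduction}

During an outbreak, pathogens mutate, treatments improve, and people change whom they meet. Each day's data may describe an epidemic that would die out if nothing changed, and yet the infection may survive because things do change. It is therefore useful to know how slow the changes must be for these daily snapshots to be trusted. We study this question for susceptible-infected-susceptible (SIS) diseases, in which recovery confers no immunity.

SIS models on fixed networks are treated in continuous time in \cite{lajmanovich} and in discrete time in \cite{pare2020,prasse}. For changing networks, see \cite{pare2018} in continuous time and \cite{periodic} for the periodic discrete-time case. Our starting point is the work of Par\'e, Gracy, Sandberg and Johansson \cite{source}. Its main stability result, \cite[Theorem~2]{source}, gives global exponential stability (GES) of the healthy state when the linearized model is bounded, uniformly stable at each frozen time, and slowly varying. The proof adapts the argument of Desoer \cite{desoer}, \cite[Theorem~24.8]{rugh}. It solves a Lyapunov equation at each time, bounds the solution through a contour integral, controls its increments through a second Lyapunov equation, and then estimates the nonlinear terms. The same argument is used for a multi-virus model in \cite{multi}.

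Another route is to dominate the epidemic by its linearization and apply the theory of slowly varying linear systems, for example the freezing method \cite{medina} or the estimates of \cite{hill}. This moves the work into the linear theory. There, one first needs a decay estimate for the powers of the frozen matrices, uniform in time, and then a perturbation argument that transfers it to their products. We avoid both steps by using the nonnegativity of the matrices.

The ingredients of our proof are known. Linear upper bounds for SIS dynamics are standard; see, e.g., \cite{prasse}. Nonnegativity of the resolvent is classical \cite{berman} and underlies linear copositive Lyapunov functions \cite{fornasini}, and Arendt \cite{arendt} used positive resolvents to define norms in semigroup theory. Bounding an inverse through a determinant is Kato's lemma \cite{kato}, which \cite{source} applies on a whole circle and we need at one point. Bounding the ratio of successive Lyapunov functions is familiar from switched systems \cite{hespanha}. Our contribution is the proof obtained by combining these ideas, which we have not found in the literature.

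\subsection*{Paper Contributions}
All results are under Assumptions~\ref{as:1} and~\ref{as:2} below, and ``global'' refers to initial states in $[0,1]^n$.
\begin{enumerate}[label=\roman*)]
\item We prove \cite[Theorem~2]{source} under its original hypotheses, with an explicit decay estimate that loses none of the range obtained there; see Theorem~\ref{thm:2}. The symmetric case, \cite[Theorem~1]{source}, follows in one line; see Theorem~\ref{thm:1}.
\item With the other hypotheses unchanged, the same proof needs the variation to be small only on average; see Corollary~\ref{cor:avg}.
\end{enumerate}
The mitigation algorithms of \cite[Section~IV]{source} are outside our scope.

\subsection*{Paper Outline}
Section~\ref{sec:prob} sets up the model, and Section~\ref{sec:stab} contains the two theorems with their complete proofs. Section~\ref{sec:ex} shows by example how small the variation may have to be, and Section~\ref{sec:con} concludes. The Appendix proves the corollary.

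\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are always \emph{entrywise}.

\section{Problem Formulation}\label{sec:prob}

At time $k\in\mathbb Z_{\ge0}$, agent $i\in[n]$ has infection level $x_i(k)$, infection rate $\beta_i(k)$ and healing rate $\delta_i(k)$. It is exposed to agent $j$ with weight $a_{ij}(k)$. Put $\bar\beta_{ij}(k)=\beta_i(k)a_{ij}(k)$. With sampling parameter $h>0$, the model of \cite{source} is
\begin{align}
x_i(k+1)={}&x_i(k)\big(1-h\delta_i(k)\big)\nonumber\\
&+\big(1-x_i(k)\big)\,h\sum_{j=1}^n\bar\beta_{ij}(k)x_j(k).\label{eq:model}
\end{align}
Let $A(k)=[a_{ij}(k)]$, $\bar B(k)=[\bar\beta_{ij}(k)]$ and $D(k)=\diag(\delta_i(k))$. The \emph{healthy state} is the equilibrium $x=0$, and the linearization of \eqref{eq:model} there has the matrix
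\[
M(k)=I-hD(k)+h\bar B(k).
\]
Our objective is to deduce GES of the healthy state from $\sup_k\rho(M(k))<1$ in two settings:
\begin{enumerate}[label=(\roman*)]
\item homogeneous infection rates and undirected graphs, with no limit on the speed of variation;
\item heterogeneous rates and directed graphs, with slow variation.
\end{enumerate}
The standing assumptions are those of \cite{source}.\footnote{The second one is printed in \cite{source} with $\beta_{ij}$ in place of $\bar\beta_{ij}$. Only the latter is defined there; compare \cite[Assumption~3]{periodic}.}

\begin{assum}\label{as:1}
$h\delta_i(k)\ge0$ and $\bar\beta_{ij}(k)\ge0$ for all $i,j\in[n]$ and $k\ge0$.~$\blacksquare$
\end{assum}
\begin{assum}\label{as:2}
$h\delta_i(k)\le1$ and $h\sum_j\bar\beta_{ij}(k)\le1$ for all $i\in[n]$ and $k\ge0$.~$\blacksquare$
\end{assum}

\begin{lem}\label{lem:comp}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $M(k)\ge0$. Moreover, if $x(k)\in[0,1]^n$, then $x(k+1)\in[0,1]^n$ and
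\begin{equation}\label{eq:comp}
0\le x(k+1)\le M(k)x(k).
\end{equation}
\end{lem}
\textit{Proof:} Both $I-hD(k)$ and $h\bar B(k)$ are nonnegative. The right side of \eqref{eq:model} is a convex combination of $1-h\delta_i(k)$ and $h\sum_j\bar\beta_{ij}(k)x_j(k)$, which both lie in $[0,1]$. Replacing the factor $1-x_i(k)$ by $1$ gives \eqref{eq:comp}.~$\square$

From now on, all trajectories start, and hence remain, in $[0,1]^n$. The model enters the proofs only through Lemma~\ref{lem:comp}.

\subsection*{Preliminaries}
As in \cite{source}, stability is understood on the set of physically meaningful states.
\begin{defn}
The healthy state is GES if there are $c>0$ and $\omega\in[0,1)$ such that $\|x(k)\|\le c\,\omega^{k-k_0}\|x(k_0)\|$ whenever $k\ge k_0\ge0$ and $x(k_0)\in[0,1]^n$.
\end{defn}

We use three textbook facts \cite{horn} about vectors $y,z$ and a real square matrix $N$.
\begin{enumerate}[label=(F\arabic*)]
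\item If $0\le y\le z$, then $\|y\|\le\|z\|$.
\item If $\rho(N)<1$, then $(I-N)^{-1}=\sum_{j\ge0}N^j$.
\item The singular values of $N$ and the moduli of its eigenvalues have the same product, $|\det N|$. The largest singular value is $\|N\|$, and for invertible $N$ the smallest is $1/\|N^{-1}\|$.
\end{enumerate}

\section{Stability Analysis}\label{sec:stab}

We take the two settings in turn. In the first, the Euclidean norm is already a Lyapunov function. In the second, it becomes one after the state is multiplied by a resolvent.

\subsection{Homogeneous virus spread and undirected graphs}

\begin{thm}[{\cite[Theorem~1]{source}}]\label{thm:1}
Under Assumptions~\ref{as:1} and~\ref{as:2}, let $A(k)$ be symmetric and $\beta_1(k)=\dots=\beta_n(k)$ for every $k$. If $\sup_k\rho(M(k))<1$, then the healthy state of \eqref{eq:model} is GES.~$\blacksquare$
\end{thm}
So in this setting the snapshots can be trusted however quickly they change.

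\textit{Proof:} Since $M(k)$ is symmetric, $\|M(k)\|=\rho(M(k))$. By \eqref{eq:comp} and (F1), $\|x(k+1)\|\le\rho(M(k))\|x(k)\|$.~$\square$

\subsection{Heterogeneous virus spread and directed graphs}

Without symmetry, $\|M(k)\|$ may exceed one even though $\rho(M(k))<1$. The next result is \cite[Theorem~2]{source}, with its condition that $\kappa$ be sufficiently small made explicit.

\begin{thm}\label{thm:2}
Under Assumptions~\ref{as:1} and~\ref{as:2}, suppose there are constants $\alpha_1\in(0,1)$, $L$ and $\kappa$ such that, for all $k\ge0$,
\begin{enumerate}[label=\roman*)]
\item $\rho(M(k))\le\alpha_1$;
\item $\|M(k)\|\le L$; and
\item $\|M(k+1)-M(k)\|\le\kappa$.
\end{enumerate}
Set
\[
\mu=\frac{1-\alpha_1}{2},\qquad p=1-\mu,\qquad m=\frac{p\,(p+L)^{n-1}}{\mu^n}.
\]
Then, for all $k\ge k_0\ge0$ and $x(k_0)\in[0,1]^n$,
\begin{equation}\label{eq:main}
\|x(k)\|\le m\,(p+m\kappa)^{k-k_0}\|x(k_0)\|.
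\end{equation}
In particular, the healthy state of \eqref{eq:model} is GES if $\kappa<\mu/m$.~$\blacksquare$
\end{thm}
That is, a frozen epidemic decays at least as fast as $p^k$, and variation adds at most $m\kappa$ to the factor $p$.

\textit{Proof:} Since $\rho(M(k))<p$ and $M(k)\ge0$, (F2) gives
\[
R(k):=\big(I-M(k)/p\big)^{-1}=\sum_{j\ge0}\big(M(k)/p\big)^j\ \ge\ I.
\]
Define $V(k,x)=\|R(k)x\|$.

\emph{Size of $V$.} The eigenvalues of $pI-M(k)$ have modulus at least $p-\alpha_1=\mu$, and its singular values are at most $p+L$. By (F3), its smallest singular value is at least $\mu^n/(p+L)^{n-1}$, so $\|R(k)\|\le m$. Together with $R(k)\ge I$ and (F1), this gives
\begin{equation}\label{eq:size}
\|x\|\le V(k,x)\le m\|x\|\qquad\text{for }x\ge0.
\end{equation}

\emph{Updating the state.} We have $R(k)M(k)=pR(k)-pI$. Multiplying \eqref{eq:comp} by $R(k)\ge0$ therefore gives
\[
0\le R(k)x(k+1)\le R(k)M(k)x(k)\le pR(k)x(k).
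\]
By (F1),
\begin{equation}\label{eq:state}
V(k,x(k+1))\le p\,V(k,x(k)).
\end{equation}

\emph{Updating the matrix.} The identity $P-Q=P(Q^{-1}-P^{-1})Q$, with $P=R(k+1)$ and $Q=R(k)$, reads
\[
R(k+1)=\Big(I+\tfrac1pR(k+1)\big(M(k+1)-M(k)\big)\Big)R(k).
\]
Hence, for every $x$,
\begin{equation}\label{eq:matrix}
V(k+1,x)\le(1+m\kappa/p)\,V(k,x).
\end{equation}

By \eqref{eq:state} and \eqref{eq:matrix}, $V(k+1,x(k+1))\le(p+m\kappa)V(k,x(k))$. Iterating and using \eqref{eq:size} yields \eqref{eq:main}. Finally, $p+m\kappa<1$ exactly when $\kappa<\mu/m$.~$\square$

The constants $\mu$, $p$ and $m$ are the same as in \cite{source}, whose proof requires
\[
\kappa<\kappa_0:=\frac{(1-p^2)^2}{2m^4L}.
\]
No part of that range is lost. If $L<1$, then \eqref{eq:comp} and (F1) give $\|x(k+1)\|\le L\|x(k)\|$, so GES holds for every $\kappa$. If $L\ge1$, then $1-p^2=\mu(1+p)$ and $p>\mu$ give
\[
\frac{\mu/m}{\kappa_0}=\frac{2m^3L}{(1-p^2)(1+p)}>m^3>1.
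\]

Nonnegativity is essential to our argument, since it is what turns the identity $R(k)M(k)=pR(k)-pI$ into the contraction \eqref{eq:state}. We do not claim a proof of Desoer's theorem for matrices with entries of both signs.

Hypothesis iii) was used for only one time step at a time. As a result, occasional abrupt changes, such as the start of a lockdown, can be allowed. Conditions of this type are known for linear systems; see, e.g., \cite{gao}.

\begin{cor}\label{cor:avg}
In Theorem~\ref{thm:2}, replace iii) by the condition that, for some $\kappa,\nu\ge0$ and all $k>k_0\ge0$,
\[
\sum_{j=k_0}^{k-1}\|M(j+1)-M(j)\|\le\kappa(k-k_0)+\nu.
\]
Then \eqref{eq:main} holds with its right side multiplied by $e^{m\nu/p}$, so the healthy state is again GES if $\kappa<\mu/m$.~$\blacksquare$
\end{cor}
\textit{Proof:} This is given in the Appendix.~$\square$

\section{Example}\label{sec:ex}

The threshold $\mu/m$ is exponentially small in $n$. We show that this cannot be avoided under the hypotheses of Theorem~\ref{thm:2}.

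Take $n\ge5$, $h=1$, $\beta_i=1$, $\delta_i=1/2$ and $\kappa=2(3/4)^{n/2}<1$. Place the agents on a directed cycle and single out two of its edges. At even times these two edges have weights $(\kappa,0)$, and at odd times $(0,\kappa)$. All other edges of the cycle have weight one. Assumptions~\ref{as:1} and~\ref{as:2} hold, and $M(k)=\frac12I+A(k)$. At each time the graph is a path, so $A(k)$ is nilpotent and $\|A(k)\|\le1$. Thus i)--iii) hold with $\alpha_1=1/2$, $L=3/2$ and this $\kappa$.

The matrix $S=A(0)+A(1)$ is a weighted cycle, so $S^n=2^{n-2}\kappa^2I=(3/2)^nI$. The positive vector $u=\sum_{j=0}^{n-1}(2S/3)^j\mathbf 1$ therefore satisfies $Su=\frac32u$, and
\[
M(1)M(0)u\ge\big(\tfrac14I+\tfrac12S\big)u=u.
\]
Suppose the healthy state were GES with constants $c$ and $\omega$. Start at $x(0)=\varepsilon u$ and fix $\ell\ge1$. The nonlinear term of \eqref{eq:model} is quadratic, so as $\varepsilon\downarrow0$,
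\[
x(2\ell)/\varepsilon\ \to\ \big(M(1)M(0)\big)^\ell u\ \ge\ u.
\]
Hence $\|u\|\le c\,\omega^{2\ell}\|u\|$ for every $\ell$, which is impossible.

For $\alpha_1=1/2$, $L=3/2$ and $n\ge5$, the best possible threshold therefore lies between $\mu/m=9^{1-n}/12$ and $2(3/4)^{n/2}$. For comparison, $\kappa_0<10^{-3}\cdot9^{4(1-n)}$.

\section{Conclusion}\label{sec:con}

We reproved the two stability theorems of \cite{source} under their original hypotheses. The symmetric case follows directly from comparison with the linearization. The slowly varying directed case needs, in addition, one determinant bound and two identities for a nonnegative resolvent.

The example leaves a gap between two exponential rates in $n$, and we do not know the true rate. It would also be worthwhile to identify classes of contact networks on which $\|R(k)\|$ is bounded independently of $n$, since the proof works with any uniform bound on $\|R(k)\|$ in place of $m$.

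\section*{Appendix}
\subsection*{Proof of Corollary~\ref{cor:avg}:}
Write $d_j=\|M(j+1)-M(j)\|$ and $\omega=p+m\kappa$. Inequalities \eqref{eq:size} and \eqref{eq:state} do not use iii), and \eqref{eq:matrix} holds with $d_k$ in place of $\kappa$. Hence
\[
\|x(k)\|\le m\|x(k_0)\|\prod_{j=k_0}^{k-1}(p+md_j).
\]
Since $1+t\le e^t$ for all real $t$, each factor satisfies $p+md_j\le\omega\,e^{m(d_j-\kappa)/\omega}$. The product is therefore at most $\omega^{k-k_0}e^{m\nu/\omega}\le\omega^{k-k_0}e^{m\nu/p}$.~$\square$

\end{document}
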